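# On the average risk of estimating the common chirp rate of a multi-component chirp model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The real valued chirp model with $p$ components and equal chirp rates has Cramér–Rao bound of order $N^{-5}$ for the chirp rate. We determine when this bound can be attained in mean squared error. We assume white Gaussian noise, a fixed and known $p\ge2$, and a chirp rate in $(0,\pi/2)$. The error is integrated over a sufficiently large compact set of parameters with distinct frequencies and strictly ordered amplitudes. The bound is attained, with its constant, if and only if $p\notin\{2,3,4,6\}$. For $p=2,3,4,6$ the smallest error of any estimator has exact order $N^{-3/2}\log N$, $N^{-3}\log N$, $N^{-3}\log^2N$ and $N^{-9/2}\log^3N$, respectively. Least squares over the compact set is optimal in order for every $p\geq 2$. The sequential combined and sequential plugin estimators of Shukla, Kundu, Mitra and Grover have error of exact order $N^{-1}$ for every $p\geq2$. The cause is an aliasing, given by Gauss sums, which changes the chirp rate of several components at once.

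**Keywords:** Equal chirp rates, lower bounds, Cramér–Rao bound, aliasing, Talbot effect, least squares estimators, sequential procedures.

## I. Introduction

We study the model

$$
y(n)=\sum_{k=1}^p\Big(A_k\cos(\alpha_kn+\beta n^2)+B_k\sin(\alpha_kn+\beta n^2)\Big)+X(n),\qquad n=1,\dots,N. \tag{1}
$$

Here $A_k,B_k$ are amplitudes, $\alpha_k$ are frequencies, $\beta$ is the common chirp rate and $X(n)$ is noise. Such signals describe radar returns from several scatterers on one moving target, and a chirp received through a multipath channel [1], [2].

Least squares estimators (LSEs) of chirp parameters were analysed in [3], and sequential procedures for distinct chirp rates in [4]. For model (1), Shukla, Kundu, Mitra and Grover [1] studied the LSEs and introduced the sequential combined and sequential plugin estimators. They state that all three estimate $\beta$ at the rate $N^{-5/2}$, and that the combined estimator is asymptotically efficient.

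These statements concern limit distributions at a fixed parameter. In practice estimators are compared through mean squared errors (MSEs), and the parameter is unknown. It is therefore natural to ask whether the results can be strengthened to the MSE averaged over the parameter. A single error of order one, made with probability larger than $N^{-5}$, would prevent this.

Large errors caused by noise peaks are the subject of threshold analysis; see [5] for a tone and [6] for a chirp. Bayesian bounds that account for them go back to Ziv and Zakai [7]; see [8] for line spectra. At a fixed noise level, such errors are exponentially rare in $N$. The aliasing of a single polynomial phase signal is also understood [9], and is handled by restricting the range of the coefficients.

Model (1) has a further aliasing, which survives the restrictions made in [1]. A chirp whose rate is a rational multiple of $\pi$ is a finite sum of tones. This classical identity underlies the fractional Talbot effect in optics [10]. It allows a group of components with one common rate to equal a group with another. Exact coincidences form a null set, but near coincidences are only polynomially rare. We know of no earlier analysis of their effect on the risk.

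Working with white Gaussian noise and a large compact parameter set, we have three aims:

- to prove a lower bound on the average MSE of every estimator of $\beta$;
- to match it for every $p\geq2$, logarithmic factors included;
- to find the exact order of the average MSE of the two sequential estimators.

Section II gives the assumptions, the estimators and the theorems. Section III explains the mechanism through an example, and Section IV concludes. The proofs are in the appendices.

## II. Estimation Methodology

### A. Assumptions

Put $c_k=A_k-iB_k$ and $\theta=(c_1,\dots,c_p,\alpha_1,\dots,\alpha_p,\beta)$, regarded as a point of $\mathbb R^{3p+1}$. The signal is
$$\mu_\theta(n)=\operatorname{Re}\sum_kc_ke^{i(\alpha_kn+\beta n^2)}.$$
The number $p\ge2$ and a bound $M>0$ are fixed and known.

**Assumption 1.** The $X(n)$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$.

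**Assumption 2.** The parameter lies in the open set $\Theta$ on which $|A_k|,|B_k|<M$, the $\alpha_k\in(0,2\pi)$ are distinct, $\beta\in(0,\pi/2)$, and $|c_1|>\dots>|c_p|>0$.

**Assumption 3.** $K$ is a compact subset of $\Theta$ whose boundary has Lebesgue measure zero.

Assumptions 1 and 2 are a special case of those in [1]. Compactness keeps the frequencies apart and the amplitudes away from zero. Thus the lower bounds below are not caused by unresolved or weak components.

For an estimator $\check\beta$, define

$$
R_N(\check\beta)=\int_K E_\theta(\check\beta-\beta)^2\,d\theta,\qquad R_N^*=\inf_{\check\beta}R_N(\check\beta).
$$

The infimum is over all estimators, which may use $K$ and $\sigma$.

### B. LSEs

The LSE $\widehat\theta$ minimises $\sum_n(y(n)-\mu_\theta(n))^2$ over $K$. Its last coordinate is $\widehat\beta$. Here and below, any measurable choice of minimiser is allowed.

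### C. Sequential Estimators

We recall the procedures of [1].

- **Step 1.** Fit one chirp to $y$ by least squares, with amplitudes in $[-M,M]$, frequency in $[0,2\pi]$ and rate in $[0,\pi/2]$. Call its complex amplitude $\breve c_1$ and its rate $\breve\beta_1$.
- **Step 2.** Subtract the fitted chirp and repeat, obtaining $(\breve c_k,\breve\beta_k)$ for $k=2,\dots,p$.

The plugin and combined estimators of $\beta$ are

$$
\widetilde\beta=\breve\beta_1,\qquad \breve\beta=\frac{\sum_k|\breve c_k|^2\breve\beta_k}{\sum_k|\breve c_k|^2}.
$$

### D. Main Theorems

The proofs construct a compact set $K_p\subset\Theta$ that depends only on $p$ and $M$. The lower bounds caused by aliasing hold for every $K\supset K_p$.

**Theorem 1.** *Let Assumptions 1–3 hold, let $K\supset K_p$, and let $q\in\{2,3\}$ divide $p$. There are $\kappa,\epsilon_0>0$, depending only on $p$ and $M$, such that for all $N\geq1$ and $\sigma\le\epsilon_0\sqrt N$,*

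$$
R_N^*\ \ge\ \kappa\left[\Big(\frac{\sigma}{N^{3/2}}\Big)^{q-1}\log\frac{\sqrt N}{\sigma}\right]^{p/q}.
$$

*Proof.* See Appendix B.

Define $r_p(N)$ by the following table.

| $p$ | 2 | 3 | 4 | 6 |
|---|---|---|---|---|
| $r_p(N)$ | $N^{-3/2}\log N$ | $N^{-3}\log N$ | $N^{-3}\log^2N$ | $N^{-9/2}\log^3N$ |

**Theorem 2.** *Let Assumptions 1–3 hold, fix $\sigma$, and let $N\to\infty$.*

*(a) If $p\in\{2,3,4,6\}$ and $K\supset K_p$, then $R_N^*\asymp R_N(\widehat\beta)\asymp r_p(N)$.*

*(b) If $p=5$ or $p\ge7$, then*

$$
\lim N^5R_N^*=\lim N^5R_N(\widehat\beta)=\int_K\frac{360\,\sigma^2}{\sum_k(A_k^2+B_k^2)}\,d\theta .
$$

*Proof.* See Appendices C and D.

**Theorem 3.** *Let Assumptions 1–3 hold, fix $\sigma$, and let $K\supset K_p$. For every $p\geq2$,*
$$R_N(\widetilde\beta)\asymp R_N(\breve\beta)\asymp N^{-1}\qquad\text{as }N\to\infty.$$

*Proof.* See Appendix E.

**Remark 1.** The integrand in Theorem 2(b) is the asymptotic Cramér–Rao variance given in [1]. So the efficiency of the LSE extends to the average MSE exactly when $p\notin\{2,3,4,6\}$. The efficiency stated for the combined estimator extends for no $p\geq2$. In case (b) that estimator loses a factor of order $N^4$.

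**Remark 2.** A high signal to noise ratio does not remove the effect. For $p=2,3,4$ and fixed $N$, Theorem 1 gives $R_N^*/\sigma^2\to\infty$ as $\sigma\to0$. Also, all the orders above are unchanged if $d\theta$ is replaced by a prior density bounded above and away from zero on $K$.

## III. An Illustrative Example

Let $0<\alpha<\pi$ and $\beta'=\pi/2-\beta$. Put $\psi_1=(2\pi-\alpha)n+\beta'n^2$ and $\psi_2=(\pi-\alpha)n+\beta'n^2$. For every integer $n$,

$$
\begin{aligned}
&2\cos(\alpha n+\beta n^2)-\sin\big((\alpha+\pi)n+\beta n^2\big)\\
&\qquad=\tfrac32(\cos\psi_1+\sin\psi_1)+\tfrac12(\cos\psi_2-\sin\psi_2).
\end{aligned} \tag{2}
$$

Indeed, with $u=\alpha n+\beta n^2$, both sides equal $2\cos u-(-1)^n\sin u$.

After scaling to respect $M$, both sides satisfy Assumption 2 with $p=2$. Their chirp rates differ unless $\beta=\pi/4$. No estimator is consistent at both parameters. Hence the consistency statement in [1, Theorem 1] needs an exceptional set.

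Now move $\alpha_2-\alpha_1$ away from $\pi$. For most amplitudes the two signals remain statistically indistinguishable up to a displacement of order $N^{-3/2}$. On a hypersurface of amplitudes, the alias can also follow the displacement to first order. The neighbourhood of this hypersurface contributes a factor $\log N$.

To mislead every estimator, all components must take part in such groups. Pairs give $r_2$, $r_4$ and $r_6$, and a triple gives $r_3$. The main work is to show that every other arrangement is rarer.

A sequential estimator is misled by a single pair. The strongest component has energy $9/2$ on the right of (2) and $4$ on the left. So the first fit chooses the wrong rate, even if the other components would reveal the right one. This persists for displacements of order $N^{-1}$.

## IV. Conclusion

For $p\geq2$, white Gaussian noise and a large compact parameter set, we have found the exact order of the smallest average MSE for the common chirp rate. The Cramér–Rao bound is unattainable precisely for two, three, four and six components. Joint least squares is always optimal in order, and the sequential estimators never are.

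The list $\{2,3,4,6\}$ refers to real valued data and the parameter space of Assumption 2. We have not determined the corresponding list for complex valued data or for shorter ranges of the chirp rate.

## Appendix A: Preliminaries

For $\phi=(\phi_1,\phi_2)$, let $e_\phi(n)=e^{i(\phi_1n+\phi_2n^2)}$. We call $\phi_1$ the frequency and $\phi_2$ the rate. A *tone* is a chirp whose rate is in $\pi\mathbb Z$. Put

$$
\langle u,v\rangle=\frac1N\sum_{n=1}^Nu(n)\overline{v(n)},\qquad \|u\|^2=\langle u,u\rangle,\qquad \|u\|_*=\sup_\phi|\langle u,e_\phi\rangle|\le\|u\| .
$$

Functions of $t\in[0,1]$ are evaluated at $t=n/N$. The letters $C,\kappa$ denote positive constants that do not depend on $N$ or $\theta$.

### A. Sequences of Chirps

We use the inverse form of Weyl's inequality [11, Proposition 4.3]. For each $\eta>0$ there is a $Q$ with the following property. If $|\langle e_\phi,1\rangle|\ge\eta$, then for some integer $1\le v\le Q$,
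$$\operatorname{dist}(v\phi_1,2\pi\mathbb Z)\le Q/N,\qquad \operatorname{dist}(v\phi_2,2\pi\mathbb Z)\le Q/N^2.$$

Let $N\to\infty$ along a sequence, and let $\phi,\psi$ be bounded and depend on $N$. Call them *linked* if

$$
\phi-\psi=\omega+(x_N/N,\ z_N/N^2),\qquad (x_N,z_N)\to(x,z),
$$

for a fixed $\omega\in(\pi\mathbb Q)^2$. Call them *locked* if moreover $x=z=0$. Call them *unlinked* if no subsequence is linked.

Given finitely many such sequences, we always pass to a subsequence on which each pair is linked or unlinked. Linking and locking are equivalence relations. The classes of locking are called *blocks*.

For continuous $P$,

$$
\langle Pe_\phi,e_\psi\rangle\to
\begin{cases}0,&\text{if unlinked},\\[2pt] \operatorname{mean}(e_\omega)\displaystyle\int_0^1P(t)e^{i(xt+zt^2)}dt,&\text{if linked.}\end{cases} \tag{3}
$$

The first case follows from Weyl's inequality after approximating $P$ by sums of exponentials $e^{i\xi t}$. The second is a Riemann sum over each residue class of the period of $e_\omega$.

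**Lemma 1.** *Let the $P_j$ be fixed polynomials with $\|\sum_jP_je_{\phi_j}\|\to0$. In a block $\mathcal B$, fix $j_0$, and put $\omega_j=\lim(\phi_j-\phi_{j_0})$ and $g_j=e_{\omega_j}$. Then*
$$\sum_{j\in \mathcal B}P_j(t)g_j(n)=0\quad\text{for all }t\text{ and all integers }n.$$

*Proof.* By (3), the sums over different classes of linking are asymptotically orthogonal. So each has norm tending to zero. Measure offsets from one member of a class. The squared norm of its sum tends to the mean over $n$ of
$$\int_0^1\Big|\sum_jP_j(t)g_j(n)e^{i(x_jt+z_jt^2)}\Big|^2dt.$$
The functions $t^me^{i(xt+zt^2)}$ are linearly independent for distinct $(m,x,z)$. Hence the terms with a given $(x_j,z_j)$ sum to zero. ∎

### B. The Talbot Identity

Let $a$ and $q\ge1$ be coprime. The sequence $h(n)=e^{-i\pi a(n^2/q+n)}$ has period $q$. Write $h(n)=\sum_{l\in\mathbb Z_q}G_le^{2\pi iln/q}$ and $U_{lj}=G_{l-j}$.

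Since $h(n+m)=h(n)h(m)e^{-2\pi iamn/q}$, we have $G_{l+am}=\overline{h(m)}e^{2\pi ilm/q}G_l$. With Parseval's identity this gives

$$
U_{lj}=q^{-1/2}u_lv_j\zeta^{lj},\qquad |u_l|=|v_j|=1, \tag{4}
$$

where $\zeta$ is a primitive $q$-th root of unity. In particular, $U$ is unitary.

For $c\in\mathbb C^q$ and $x\in\mathbb R^q$, put $\Xi=\operatorname{diag}(x)$ and $f(t)=Ue^{it\Xi}c$. Then

$$
\sum_jc_j\,e_{(\nu+2\pi j/q+x_j/N,\ \beta)}=\sum_lf_l\,e_{(\nu+\pi a+2\pi l/q,\ \beta+\pi a/q)} . \tag{5}
$$

The right side is an equal-rate signal if each $f_l$ is a pure exponential. The first order obstruction to this is

$$
\Phi_l(c,x)=\frac d{dt}|f_l(t)|^2\Big|_{t=0}=-2\operatorname{Im}\Big(\overline{(Uc)_l}\,(U\Xi c)_l\Big).
$$

The map $\Phi$ is linear in $x$, and $\sum_l\Phi_l=0$.

**Lemma 2.** *Let $q\in\{2,3,5\}$. Suppose that $\Phi(c,x)=0$, that $x$ is not constant, and that $c$ and $Uc$ have no zero entries. Then the derivative of $\Phi$ in $c$ has real rank at least $\min(2,q-1)$.*

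*Proof.* For diagonal $Y$, write $\widetilde Y=U^*YU$. Since $\Phi=0$, there is a real diagonal $Y'$ with $\Xi c=\widetilde Y'c$. Put $H=\Xi-\widetilde Y'$, so that $Hc=0$.

For real diagonal $Y$ we have $\sum_lY_l\Phi_l=c^*i[\widetilde Y,\Xi]c$. The gradient of this Hermitian form vanishes exactly when $[\widetilde Y,\Xi]c=-H\widetilde Yc$ vanishes. The map $Y\mapsto\widetilde Yc$ is a linear bijection from the complex diagonal matrices to $\mathbb C^q$. So the real $Y$ with vanishing gradient form a space of dimension at most $\dim_{\mathbb C}\ker H$. The rank in question is therefore at least $\operatorname{rank}H$.

By (4), $\widetilde Y'$ has constant diagonal, and $|\widetilde Y'_{jk}|$ depends only on $k-j$. As $x$ is not constant, the diagonal of $H$ is not constant. In particular $H\neq0$, which settles $q=2$.

Let $q\in\{3,5\}$ and suppose $H=\pm ww^*$. The matrix $H$ is not diagonal, because $Hc=0$ and $H\ne0$. So for some $m\ne0$, the product $|w_j||w_{j+m}|$ is positive and independent of $j$. Then $|w_{j+2m}|=|w_j|$, and all $|w_j|$ are equal. This makes the diagonal of $H$ constant, a contradiction. ∎

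## Appendix B: Proof of Theorem 1

Constants in this appendix do not depend on $\sigma$. Take $\beta$ near $\pi/8$.

- For $q=3$, take $a=1$ and $\beta'=\beta+\pi/3$.
- For $q=2$, take $a=-1$ and $\beta'=\pi/2-\beta$. The right side of (5) then has rate $-\beta'$. We conjugate it, which preserves its real part.

In both cases $\beta'\in(0,\pi/2)$ and $|\beta'-\beta|\geq\pi/8$.

### A. The Alias Map

Divide the components into $p/q$ groups. In one group, write the frequencies as $2\pi j/q+\xi_j$, and put $x_j=N(\xi_j-\xi_0)$. Define

$$
d=Uc,\qquad L(c)_{lj}=\operatorname{Re}(U_{lj}c_j/d_l).
$$

The alias of the group has amplitudes $d_l$, frequencies $\pi a+2\pi l/q+(L\xi)_l$, and rate $\beta+\pi a/q$.

The rows of $L$ sum to one, so $N((L\xi)_l-\xi_0)=(Lx)_l$. For bounded $c$ with $|d_l|$ bounded below, Taylor's formula gives

$$
\big|f_l(t)-d_le^{it(Lx)_l}\big|\le C\big(|\Phi(c,x)|+|x|^2\big),\qquad 0\le t\le1. \tag{6}
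$$

By (5) with $\nu=\xi_0$, the same bound holds for the difference between the group and its alias. The map $(c,\xi)\mapsto(d,L(c)\xi)$ does not depend on $N$. Where $L(c)$ is invertible, it is injective and has Jacobian $|\det L(c)|$.

### B. Base Points

We need $c^\circ$ and a nonconstant $x^\circ$ with three properties:

- each of $c^\circ$ and $Uc^\circ$ has distinct nonzero moduli;
- $L(c^\circ)$ is invertible;
- $\Phi(c^\circ,x^\circ)=0$.

By (4), after rotating the $c_j$ we may compute with $U_{lj}=q^{-1/2}\zeta^{lj}$.

For $q=2$, take $c^\circ=(2,1)$ and $x^\circ=(0,1)$. Then $d=(3,1)/\sqrt2$ and $\Phi=0$. The rows of $L$ are $(2/3,1/3)$ and $(2,-1)$.

For $q=3$, take $c^\circ=(1,2+i,2-2i)$ and $x^\circ=(0,8,7)$. The numbers $b_j=c_{j+1}\bar c_j$ are $2+i$, $2-6i$ and $2+2i$, and

$$
3|f_l(t)|^2=14+2\operatorname{Re}\Big(\zeta^l\sum_jb_je^{i(x_{j+1}-x_j)t}\Big).
$$

Thus the values of $3|d_l|^2$ are $26$ and $8\pm3\sqrt3$. We have $\Phi=0$ because $8b_0-b_1-7b_2=0$. Finally,

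$$
3|d_l|^2(L\xi)_l=\xi_0+5\xi_1+8\xi_2+\operatorname{Re}\Big(\zeta^l\sum_j(\xi_j+\xi_{j+1})b_j\Big).
$$

So $L\xi=0$ means that $\xi$ is orthogonal to $(1,1,1)$, $(3,-5,-4)$ and $(1,5,8)$. These vectors have determinant $-28$, so $L$ is invertible.

Give each group a positive multiple of $c^\circ$ and a constant vector $\xi$. Choose the multiples small and generic, and the constants generic. Order the components by amplitude and reduce the frequencies modulo $2\pi$. The resulting parameter and its alias both lie in $\Theta$.

We obtain a diffeomorphism $\tau$ from a small neighbourhood $O$ of this parameter into $\Theta$, with Jacobian bounded above and below. We require $K_p\supset O\cup\tau(O)$.

### C. The Testing Bound

Put $\epsilon=\sigma/\sqrt N$. Let $\mathcal A\subset O$ be the set on which every group satisfies $|\Phi(c,x)|\le\epsilon$ and $|x|\le\sqrt\epsilon$. Recall that $x_0=0$.

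By Lemma 2, $\Phi$ is a submersion onto the hyperplane $\sum_l\Phi_l=0$ near the base point. Hence, for $\delta\le1$, the pairs $(c,x)$ with $c$ near the base point, $|x|=1$ and $|\Phi|\le\delta$ have measure at least $\kappa\delta^{q-1}$.

Use polar coordinates in $x$. For small $\epsilon_0$, each group contributes a volume of at least

$$
\kappa N^{-(q-1)}\int_\epsilon^{\sqrt\epsilon}r^{q-2}(\epsilon/r)^{q-1}dr=\tfrac\kappa2(\epsilon/N)^{q-1}\log(1/\epsilon).
$$

Therefore $\operatorname{vol}\mathcal A\ge\kappa[(\epsilon/N)^{q-1}\log(1/\epsilon)]^{p/q}$.

For $\theta\in\mathcal A$, (6) gives $N\|\mu_\theta-\mu_{\tau\theta}\|^2\le C\sigma^2$. The two Gaussian laws thus have total variation distance at most $1-\kappa$. By Le Cam's two point argument, every estimator satisfies

$$
E_\theta(\check\beta-\beta)^2+E_{\tau\theta}(\check\beta-\beta')^2\ge\kappa .
$$

Integrate over $\mathcal A$, as in the Ziv–Zakai method, and change variables in the second term. This gives $R_N(\check\beta)\ge\kappa\operatorname{vol}\mathcal A$. ∎

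## Appendix C: The Set of Ambiguous Parameters

Define

$$
\Delta_N(\theta)=\inf\big\{\|\mu_{\theta'}-\mu_\theta\|:\ \theta'\in K,\ |\beta'-\beta|>N^{-2}\big\},
$$

$$
\rho_N(\theta,\theta')=|c-c'|+N|\alpha-\alpha'|+N^2|\beta-\beta'|.
$$

Let $\mathcal R_N(Q)$ be the set of $\beta$ within $Q/N^2$ of some $\pi u/v$, where $u,v$ are integers and $1\le v\le Q$. For fixed $Q$, its part in $(0,\pi/2)$ has length $O(N^{-2})$.

The function $2(\mu_\theta-\mu_{\theta'})$ is a combination of $4p$ chirps, which we call *atoms*. They are of four *types*, with rates $\beta,-\beta,\beta',-\beta'$. Whenever we consider sequences of parameters, we assume that they converge in $K$. Within a block, atoms of the same type give distinct tones in Lemma 1, because their frequencies are separated.

### A. A Bound Valid for All Chirp Rates

**Lemma 3.** *Let $g_1,g_2,g_3$ be distinct chirps on $\mathbb Z$, and let $\sum_jw_jg_j=0$ with all $w_j\neq0$. Then either $|w_1|=|w_2|=|w_3|$, or there are $j,k$ with $|w_j|=|w_k|$ and $g_j/g_k=(-1)^n$.*

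*Proof.* We may assume $g_1=1$. The equation $w_1+w_2u+w_3v=0$ has at most two unimodular solutions, and $n=0$ gives $(1,1)$. So $g_2=\lambda^\chi$ and $g_3=\lambda'^\chi$, where $\chi:\mathbb Z\to\{0,1\}$ is nonconstant and $1,\lambda,\lambda'$ are distinct.

Moreover, $(w_1,w_2,w_3)$ is proportional to $(\lambda'-\lambda,\,1-\lambda',\,\lambda-1)$. Thus $|w_j|$ is proportional to the side opposite the $j$-th vertex of the triangle $1,\lambda,\lambda'$.

The third differences of $\chi$ lie in $[-4,4]$ and are not all zero. Let $m$ be their greatest common divisor. Since $g_2,g_3$ have quadratic phases, $\lambda^m=\lambda'^m=1$. Hence $m\in\{3,4\}$.

If $m=3$, the triangle is equilateral.

If $m=4$, some four consecutive values of $\chi$ alternate. A break in the alternation would give a third difference $\pm3$. So $\chi(n)=n \bmod 2$. Two vertices of the triangle are antipodal, and the sides opposite them are equal. ∎

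**Lemma 4.** *For every $\eta>0$ there is $\epsilon_1>0$ such that, for large $N$, the frequency vectors of all $\theta\in K$ with $\Delta_N(\theta)<\epsilon_1$ lie in a set of volume at most $\eta N^{-\lceil p/2\rceil}$.*

*Proof.* Let $F_{N,Q}$ be the set of $\alpha\in[0,2\pi]^p$ with the following property. For some index set $J$ of size $\lceil p/2\rceil$, each $\alpha_j$ with $j\in J$ is within $\eta'Q^{-3}/N$ of
$$\pi\mathbb Z/Q+\{0,\pm\alpha_k:k\notin J\}.$$
For small $\eta'$, the union $F_N=\bigcup_{Q\geq1}F_{N,Q}$ has the required volume.

If the assertion fails for $F_N$, there is a sequence with $\|\mu_\theta-\mu_{\theta'}\|\to0$, $|\beta-\beta'|>N^{-2}$ and $\alpha\notin F_N$. Apply Lemma 1 to the atoms, with their limiting amplitudes.

None of $2\beta$, $2\beta'$, $\beta\pm\beta'$ lies in $\pi\mathbb Z+o(N^{-2})$. So for two atoms of different types in one block, $g_j/g_k$ is not a tone. All the $g_j$ in a block are therefore distinct, and a block has at least three atoms.

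Conjugation permutes the blocks. A block that is not self-conjugate contains at most one atom of each component. Suppose such a block had exactly three atoms. Lemma 3 would give two components of the same parameter with equal moduli, which is impossible in $K$.

So these blocks have at least four atoms, and there are at most $\lfloor p/2\rfloor$ conjugate pairs of them. From each pair that involves $\theta$, select one component of $\theta$. Every other component of $\theta$ satisfies
$$\alpha_j\in\pi\mathbb Z/Q+\{0,\pm\alpha_k\}+o(1/N),$$
with $k$ selected and $Q$ fixed. The option $0$ covers the self-conjugate blocks. Thus $\alpha\in F_{N,Q}$ eventually, a contradiction. ∎

### B. The Structure of Aliases

**Lemma 5.** *There is $Q_0\geq2p^2$ with the following property. Let $N\ge Q_0$, $\theta,\theta'\in K$, $\beta\notin\mathcal R_N(Q_0)$ and $\epsilon=\|\mu_\theta-\mu_{\theta'}\|\le1/Q_0$. Then there are a sign $s$ and a reduced fraction $a/q$ with $q\le p^2$ such that*

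$$
|s\beta'-\beta-\pi a/q|\le N^{-2}. \tag{7}
$$

*(i) If $q=1$, then $s=1$, $a=0$ and $\rho_N(\theta,\theta')\le Q_0\epsilon$.*

*(ii) If $q\ge2$, the components of $\theta$ split into cells. Each cell has two sets $S,T\subset\mathbb Z_q$, with $0\in S$. Its components are indexed by $S$ and have frequencies $\nu+2\pi j/q+x_j/N$ modulo $2\pi$, where $x_0=0$ and $|x_j|\le1$. With $c_j=0$ off $S$, the function $f(t)=Ue^{it\Xi}c$ satisfies*

$$
\begin{aligned}
&\sup_{0\le t\le1}\Big|\frac d{dt}|f_l(t)|^2\Big|\le Q_0\epsilon&&\text{for all }l,\\
&|f_l(0)|+|f_l'(0)|\le Q_0\epsilon&&\text{for }l\notin T,\\
&|f_l(0)|\ge1/Q_0&&\text{for }l\in T.
\end{aligned} \tag{8}
$$

*The sizes $|S|$ sum to $p$ over the cells, and so do the sizes $|T|$. Both are at least $2$ in each cell. If one of them equals $2$, the other equals $q$.*

*Proof.* Otherwise, take counterexamples with $Q_0\to\infty$. It suffices to obtain the conclusions, with a fixed constant, along a subsequence.

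Along this sequence, atoms of types $\beta$ and $-\beta$ are unlinked. By Lemma 1, no block consists of a single type. So an atom of type $\beta$ is locked to one of type $s\beta'$. This gives
$$s\beta'=\beta+\pi a/q+z/N^2,\qquad z\to0,$$
with $a/q$ fixed. Conjugating if $s=-1$, write $\mu_{\theta'}=\operatorname{Re}\sum_kd_ke_{(\gamma_k,s\beta')}$.

Divide the $2p$ numbers $\alpha_k$ and $\gamma_k-\pi a$ into classes. Two belong to the same class if their difference is in $2\pi\mathbb Z/q+o(1/N)$. After passing to a subsequence, the other differences stay at distance at least $\kappa/N$ from $2\pi\mathbb Z/q$.

In each class, choose a member $\nu$, taking one of the $\alpha_k$ if possible. Write the members from $\theta$ as $\nu+2\pi j/q+x_j/N$ with $j\in S$. Write those from $\theta'$ as $\nu+2\pi l/q+x_l'/N$ with $l\in T$. Separation of the frequencies ensures that no index is repeated within either list. All $x_j,x'_l$ tend to zero.

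Set $d_l=x'_l=0$ off $T$. By (5),

$$
\mu_\theta-\mu_{\theta'}=\operatorname{Re}\sum_{\text{classes}}\sum_lV_l\,e_{(\nu+\pi a+2\pi l/q,\ \beta+\pi a/q)},\qquad V_l(t)=f_l(t)-d_le^{i(x_l't+zt^2)}. \tag{9}
$$

We claim that

$$
\|V_l\|_{C^1[0,1]}\le C\epsilon. \tag{10}
$$

Each $V_l$ solves

$$
(\partial_t-ix_l'-2izt)^{|S|+1}\prod_{j\in S}(\partial_t-ix_j)\,V_l=0 .
$$

This is a monic equation of order $2|S|+1$, whose other coefficients tend uniformly to zero. Let $\lambda$ be the largest of the numbers $|V_l^{(k)}(0)|$, $k\le2|S|$, over all $l$ and all classes. Then $\|V_l\|_{C^1}\le C\lambda$.

Suppose that $\lambda>0$ and $\epsilon/\lambda\to0$ on a subsequence. On a further subsequence, the $V_l/\lambda$ converge uniformly to polynomials, not all zero. Apply Lemma 1 to (9) divided by $\lambda$. The chirps in (9) are unlinked with their conjugates. By the definition of the classes, those in one block give distinct tones. Hence all the limiting polynomials vanish. This contradiction proves (10).

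The bounds (8) follow from (10). In the limit, $Uc=d$. Here $c$ and $d$ have supports $S$ and $T$, and each has distinct moduli on its support. In particular, neither set is empty.

By (4),
$$\|c\|_\infty\le q^{-1/2}|T|\,\|d\|_\infty\le q^{-1}|S||T|\,\|c\|_\infty.$$
So $q\le|S||T|\le p^2$; this is the uncertainty principle of [12].

Let $q\geq2$. If $|S|=1$, then $d$ would have $q$ equal moduli, which is impossible. If $|S|=2$, then $d$ has no zero entry, since the two moduli in $c$ differ. The same arguments apply with $S$ and $T$ exchanged. This proves (ii).

If $q=1$, the range of the chirp rates forces $s=1$ and $a=0$. Each class has one component from each parameter, and $V=c-de^{i(x't+zt^2)}$. Then (10) gives $|c-d|+|x'|+|z|\le C\epsilon$. The ordering of the amplitudes matches the labels of the components. This proves (i). ∎

For large $N$, the two cases are distinguished by the chirp rates:

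$$
q=1\ \Rightarrow\ |\beta'-\beta|\le N^{-2},\qquad q\ge2\ \Rightarrow\ |\beta'-\beta|>2N^{-2}. \tag{11}
$$

For $s=1$ this follows from (7). If $s=-1$ and $|\beta'-\beta|\le2N^{-2}$, then (7) would put $\beta$ in $\mathcal R_N(2p^2)$.

### C. Volumes

Fix $a/q$, $S$ and $T$ as in Lemma 5(ii). Let $v(\epsilon)$ be the volume of the set of $\big((c_j)_{j\in S},(x_j)_{j\in S\setminus\{0\}}\big)$ that satisfy (8) and $|x_j|\le1$. The amplitudes range over the compact set allowed by $K$. Write $\ell=\log(1/\epsilon)$.

**Lemma 6.** *As $\epsilon\to0$, we have $v(\epsilon)\to0$. More precisely:*

*(a) if $|S|=2$, then $v=O(\epsilon\ell)$;*

*(b) if $T\ne\mathbb Z_q$, then $v=O(\epsilon^4\ell)$;*

*(c) if $|S|=|T|=q=3$, then $v=O(\epsilon^2\ell)$;*

*(d) if $|S|=|T|=q=5$, then $v=o(\epsilon^2)$.*

*Proof.* The first claim holds because $\Phi_0$ is a nonzero polynomial. For a fixed $l$, put $w_j=U_{lj}c_j$.

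(a) For $S=\{0,j\}$, we have $|\Phi_l|=2|x_j\operatorname{Im}(w_0\bar w_j)|$. The bound follows by integrating over $x_j$ and the relative phase.

(b) Here $|S|\ge3$. Take $l\notin T$, so that $\sum_jw_j$ and $\sum_{j\ne0}w_jx_j$ are both $O(\epsilon)$. Given the other variables, the first condition confines $w_0$ to an area $O(\epsilon^2)$.

Choose distinct nonzero $j,k\in S$. Given the remaining variables, the second condition confines $(x_j,x_k)$ to an area at most
$$C\epsilon\min\big(1,\ \epsilon/|\sin\arg(w_j/w_k)|\big).$$
The integral of this over the phase is $O(\epsilon^2\ell)$.

(c), (d) By Lemma 2 and compactness, the relevant pairs with $|x|=1$ and $|\Phi|\le\delta$ have measure $O(\delta^2)$. Let $r_\epsilon$ be the supremum of $|x|$ under (8). Then

$$
v(\epsilon)\le C\int_0^{r_\epsilon}r^{q-2}\min(1,\epsilon^2/r^2)\,dr .
$$

This proves (c). For $q=5$ it gives $v\le C\epsilon^2r_\epsilon^2$, and it remains to show that $r_\epsilon\to0$.

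If not, compactness gives a pair $(c,x)$ with $x$ nonconstant and every $|f_l|$ constant. An exponential sum of constant modulus has at most one frequency, since otherwise the largest frequency difference survives in its squared modulus. So the restrictions of $c$ to the level sets of $x$ have images under $U$ with disjoint nonempty supports.

There are at least two level sets, and one of them has at most two elements. As the moduli in $c$ are distinct, its image has full support. This is a contradiction. ∎

**Lemma 7.** *Uniformly for $1\le j\le\log N$, the set*
$$\{\theta\in K:\ \beta\notin\mathcal R_N(Q_0),\ \Delta_N(\theta)<j/\sqrt N\}$$
*has volume $j^CO(r_p(N))$ if $p\in\{2,3,4,6\}$, and $j^Co(N^{-5})$ otherwise.*

*Proof.* Put $\epsilon=j/\sqrt N$. By (11), Lemma 5(ii) applies to each point of the set. There are finitely many choices of $a/q$, of the cells and of their index sets. A choice with $m$ cells contributes at most
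$$CN^{-(p-m)}\prod_{\text{cells}}v(\epsilon),$$
by the change of variables from frequencies to the $x_j$.

If $q=2$, every cell has $|S|=|T|=2$. So $p$ is even, and the contribution is $O((\epsilon\ell/N)^{p/2})$. This gives $r_p$ for $p=2,4,6$, and $o(N^{-5})$ for $p\ge8$, up to powers of $j$.

If $q\ge3$, every cell has $|S|+|T|\ge5$, so $m\le2p/5$. This excludes $p=2$. The other cases are as follows.

| $p$ | $m$ | Contribution | Reason |
|---|---|---|---|
| 3 | 1 | $O(N^{-2}\epsilon^2\ell)$ | (c) if $q=3$, and (b) otherwise |
| 4 | 1 | $O(N^{-3})$ | $v$ is bounded |
| 5 | 1 | $o(N^{-4}\epsilon^2)$ | (d) if $q=5$, and (b) otherwise |
| 5 | 2 | $O(N^{-3}\epsilon^5\ell^2)$ | the sizes are $(2,3)$ and $(3,2)$; use (a) and (b) |
| 6 | 1 | $O(N^{-5})$ | $v$ is bounded |
| 6 | 2 | $O(N^{-4}\epsilon^2\ell)$ | (b), unless $q=3$ and (c) applies |
| $\ge7$ | any | $o(N^{-5})$ | $p-m\ge5$ and $v\to0$ |

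Substituting $\epsilon=j/\sqrt N$ completes the proof. ∎

## Appendix D: Proof of Theorem 2

### A. The Error of the Fitted Signal

Write $\mathcal E=\|\mu_{\widehat\theta}-\mu_\theta\|$ and $Q_1=p^2Q_0$. The definition of the LSE gives

$$
\mathcal E^2\le2\langle X,\mu_{\widehat\theta}-\mu_\theta\rangle\le C\|X\|_* .
$$

A union bound over a grid of polynomial size in $\phi$ shows that $P(\|X\|_*>\eta)$ is exponentially small in $N$ for each fixed $\eta>0$. Therefore, uniformly on $K$,

$$
P_\theta(\mathcal E\geq\eta)\le C_\eta e^{-\kappa_\eta N}. \tag{12}
$$

**Lemma 8.** *For large $N$, all $\theta\in K$ with $\beta\notin\mathcal R_N(Q_1)$, and all $r\geq0$,*
$$P_\theta(\sqrt N\mathcal E\ge r)\le Ce^{-\kappa r^2}.$$

*Proof.* For $\epsilon\le1/(2Q_0)$, let $K(\epsilon)=\{\theta'\in K:\|\mu_{\theta'}-\mu_\theta\|\le\epsilon\}$. Label each of its points by a pair $(s,a/q)$ from Lemma 5. The number of labels is bounded.

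By (7) and the choice of $Q_1$, each such point has $\beta'\notin\mathcal R_N(Q_0)$. Two points with the same label have chirp rates within $2N^{-2}$. By (11) and Lemma 5(i), their $\rho_N$-distance is at most $2Q_0\epsilon$.

The map $\theta'\mapsto\mu_{\theta'}$ is uniformly Lipschitz for $\rho_N$. So for $\delta\le\epsilon$, the image of $K(\epsilon)$ is covered by $C(\epsilon/\delta)^{3p+1}$ balls of radius $\delta$.

Let $Z=\sup_{K(\epsilon)}\langle X,\mu_{\theta'}-\mu_\theta\rangle$. Dudley's entropy bound and Gaussian concentration [13] give

$$
EZ\le C\epsilon/\sqrt N,\qquad P(Z\ge EZ+u)\le e^{-Nu^2/(2\sigma^2\epsilon^2)} .
$$

Take $\epsilon=2r/\sqrt N$. The event $r\le\sqrt N\mathcal E\le2r$ implies $Z\ge r^2/(2N)$. It therefore has probability at most $Ce^{-\kappa r^2}$. Sum over dyadic values of $r$. For the remaining range, use (12) and the boundedness of $\mathcal E$. ∎

### B. Upper Bounds

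Call the event $|\widehat\beta-\beta|>N^{-2}$ an *outlier*. It implies $\mathcal E\ge\Delta_N(\theta)$, and on it the squared error is bounded. We divide the risk into three parts.

*Parameters with $\beta\in\mathcal R_N(Q_1)$.* Errors that are not outliers contribute $O(N^{-6})$. By Lemma 4 and (12), outliers contribute $o(N^{-2-\lceil p/2\rceil})$. The total is $O(r_p)$ for $p\le4$ and $o(N^{-5})$ for $p\ge5$.

*Outliers at the other parameters.* By Lemma 8, these contribute at most

$$
C\sum_{j\ge1}e^{-\kappa(j-1)^2}\operatorname{vol}\{\theta\in K:\beta\notin\mathcal R_N(Q_1),\ \Delta_N(\theta)<j/\sqrt N\}.
$$

The terms with $j>\log N$ sum to $o(N^{-5})$. By Lemma 7, the rest sum to $O(r_p)$ in case (a) and to $o(N^{-5})$ in case (b).

*The remaining errors.* For $\beta\notin\mathcal R_N(Q_1)$, let
$$W_N=N^{5/2}(\widehat\beta-\beta)\,\mathbf 1\{\text{no outlier}\}.$$
Then $|W_N|\le Q_0\sqrt N\mathcal E$. This follows from Lemma 5(i) and (11) if $\mathcal E\le1/Q_0$, and from $|W_N|\le\sqrt N$ otherwise. By Lemma 8, the fourth moments of $W_N$ are uniformly bounded. So this part is $O(N^{-5})$.

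Together with Theorem 1, these bounds prove (a).

For the constant in (b), fix an interior point $\theta$ of $K$ at which $\beta/\pi$ and all $(\alpha_j-\alpha_k)/\pi$, $j\neq k$, are irrational. Almost every point of $K$ is of this kind. For large $N$ we have $\beta\notin\mathcal R_N(Q_1)$, and case (ii) of Lemma 5 is impossible. Hence the probability of an outlier tends to zero, and $\sqrt N\rho_N(\widehat\theta,\theta)$ is tight.

For $h=(u,v,w)\in\mathbb C^p\times\mathbb R^p\times\mathbb R$, put
$$\theta(h)=(c+N^{-1/2}u,\ \alpha+N^{-3/2}v,\ \beta+N^{-5/2}w).$$
Uniformly for bounded $h$,

$$
\sqrt N(\mu_{\theta(h)}-\mu_\theta)=J_Nh+O(N^{-1/2}),\qquad J_Nh=\operatorname{Re}\sum_k\big(u_k+ic_k(v_kt+wt^2)\big)e_{(\alpha_k,\beta)} .
$$

The remainder is $N^{-1/2}$ times a combination of the same chirps and their conjugates, with coefficients bounded in $C^1[0,1]$. By partial summation, its contribution to the residual sum of squares is uniformly $o_P(1)$. By (3),

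$$
\|J_Nh\|^2\to h^\top Ih:=\frac12\sum_k\int_0^1\big|u_k+ic_k(v_kt+wt^2)\big|^2dt .
$$

This form is positive definite. The usual quadratic expansion now shows that the local coordinate of $\widehat\theta$ converges in law to $\mathcal N(0,\sigma^2I^{-1})$.

The squared distance of $t^2$ from the affine functions in $L^2[0,1]$ is $1/180$. Hence $(I^{-1})_{ww}=360/\sum_k|c_k|^2$. The fourth moment bound and dominated convergence give the limit of $N^5R_N(\widehat\beta)$ in (b).

### C. The Lower Bound in (b)

Let $\lambda$ be a smooth, compactly supported density for $h$, with finite Fisher information matrix $\mathcal J$. Let $I_N(h)$ be the Fisher information matrix of the data. The van Trees inequality [14] states that

$$
\int N^5E_{\theta(h)}\big(\check\beta-\beta-N^{-5/2}w\big)^2\lambda(h)\,dh\ \ge\ \Big[\Big(\int I_N(h)\lambda(h)\,dh+\mathcal J\Big)^{-1}\Big]_{ww}.
$$

For almost every $\theta$, we have $I_N(h)\to I/\sigma^2$ uniformly on the support of $\lambda$.

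Integrate over those $\theta$ for which $\theta(h)\in K$ throughout this support. By translation invariance, the integral of the left side is at most $N^5R_N(\check\beta)$. Fatou's lemma gives

$$
\liminf N^5R_N^*\ge\int_K\big[(I/\sigma^2+\mathcal J)^{-1}\big]_{ww}\,d\theta .
$$

Dilating $\lambda$ sends $\mathcal J$ to zero and completes the proof. ∎

## Appendix E: Proof of Theorem 3

### A. One Sequential Step

**Lemma 9.** *Along a sequence with $N\to\infty$, suppose that*
$$\Big\|r-\operatorname{Re}\sum_jw_je_{\psi_j}\Big\|_*\to0.$$
*Assume that the $w_j$ lie in the amplitude range of Step 1, and converge to limits with strictly decreasing nonzero moduli. Assume that the $\psi_j$ have frequencies in $[0,2\pi]$ and rates in a compact subset of $(0,\pi/2)$.*

*Assume also that the $\pm\psi_j$ are pairwise unlinked, with one permitted exception: $\psi_1-\psi_2=(\pm\pi,0)$ is allowed if $|w_1|+|w_2|<\sqrt2|w_1|$ in the limit.*

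*Then the one-chirp fit $(c,\phi)$ to $r$ satisfies $c-w_1\to0$ and $\|e_\phi-e_{\psi_1}\|\to0$. The rates of $\phi$ and $\psi_1$ differ by $o(N^{-2})$.*

*Proof.* It suffices to argue along subsequences, and we may replace the $w_j$ by their limits. Put $\Gamma(\phi)=2\langle r,e_\phi\rangle$. The fit maximises

$$
\Lambda(c,\phi)=\operatorname{Re}\big(\bar c\,\Gamma(\phi)\big)-\|\operatorname{Re}(ce_\phi)\|^2 .
$$

By (3), $\Lambda(w_1,\psi_1)\to|w_1|^2/2$. So the maximising $\phi$ is linked to some $\pm\psi_j$, and is therefore unlinked with $-\phi$. At the maximiser,

$$
\Lambda=\tfrac12|\Gamma|^2-\tfrac12|c-\Gamma|^2+o(1).
$$

It follows that $\lim|\Gamma|\ge|w_1|$.

Suppose that $\phi$ is linked to the exceptional pair or its conjugate, with a rate difference $\pi a/q$ and $q\ge2$. Since $|G_l|=q^{-1/2}$, (3) gives
$$\lim|\Gamma|\le(|w_1|+|w_2|)/\sqrt2<|w_1|.$$
This is impossible.

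In all other cases, at most one atom contributes to $\lim\Gamma$. It must be $\pm\psi_1$, and its correlation with $e_\phi$ must tend to one in modulus. In (3) this requires $e_\omega=1$ and $x=z=0$. The range of the rates excludes $-\psi_1$. Thus $\Gamma\to w_1$ and $c\to w_1$, and the other conclusions follow. ∎

The new residual satisfies the hypotheses with the first term removed. So the lemma can be iterated.

### B. Upper Bound

Remove from $K$ the parameters with $\beta\in\mathcal R_N(Q)$. Remove also those for which some $\alpha_j-\alpha_k$, $j\ne k$, is within $Q/N$ of a number $\pi u/v$ with $1\le v\le Q$. For fixed $Q$, the removed set has volume $O(1/N)$.

There is a $Q$ such that, on the remaining set, $N\ge Q$ and $\|X\|_*\le1/Q$ imply $|\breve\beta_k-\beta|\le N^{-2}$ for all $k$. Otherwise, counterexamples with $Q\to\infty$ would contradict Lemma 9.

The event $\|X\|_*>1/Q$ is exponentially rare. Both estimators are convex combinations of the $\breve\beta_k$. Hence both risks are $O(1/N)$.

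### C. Lower Bound

On the hyperplane $\alpha_2=\alpha_1+\pi$, identity (5) with $q=2$ rewrites the first two components with rate $\pi/2-\beta$. Call their new amplitudes $w_1,w_2$. They satisfy $|w_1|^2+|w_2|^2=|c_1|^2+|c_2|^2$.

Choose a small relatively open set $O'$ in this hyperplane as follows. The rate $\beta$ is near $\pi/8$. The pair $(c_1,c_2)$ is near a small positive multiple of $(2,i)$. All other amplitudes are smaller in modulus than $w_2$. By (2), $|w_2/w_1|$ is near $1/3$, which is less than $\sqrt2-1$. We require $K_p$ to contain a neighbourhood of the closure of $O'$.

For almost every $\theta\in O'$, the number $\beta/\pi$ is irrational, and so is $(\alpha_j-\alpha_k)/\pi$ for every pair other than $\{1,2\}$. Lemma 9 then applies to the rewritten signal. For any data with $\|y-\mu_\theta\|_*\to0$, it gives

$$
\widetilde\beta-\beta\to\frac\pi2-2\beta,\qquad \breve\beta-\beta\to\Big(\frac\pi2-2\beta\Big)\frac{|c_1|^2+|c_2|^2}{\sum_k|c_k|^2}.
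$$

Both limits are bounded away from zero on $O'$. So there is $\eta(\theta)>0$ such that both errors exceed a fixed $\kappa$ whenever $N$ is large and $\|y-\mu_\theta\|_*\le\eta(\theta)$.

Let $\theta_x$ be obtained from $\theta$ by adding $x/N$ to $\alpha_2$. Then $\|\mu_{\theta_x}-\mu_\theta\|\le C|x|$. For either estimator $\check\beta$ and for $|x|<\eta(\theta)/(2C)$, it follows that
$$\liminf E_{\theta_x}(\check\beta-\beta)^2\ge\kappa^2.$$
A change of variables and Fatou's lemma now give

$$
\liminf N R_N(\check\beta)\ge\int_{O'}\int_{-1}^1\liminf E_{\theta_x}(\check\beta-\beta)^2\,dx\,d\theta>0 .
$$

This proves Theorem 3. ∎

## References

[1] A. Shukla, D. Kundu, A. Mitra and R. Grover, "On estimating parameters of a multi-component chirp model with equal chirp rates," arXiv:2302.07098, 2023.

[2] S. Barbarossa, A. Scaglione and G. B. Giannakis, "Product high-order ambiguity function for multicomponent polynomial-phase signal modeling," *IEEE Trans. Signal Process.*, vol. 46, 1998.

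[3] D. Kundu and S. Nandi, "Parameter estimation of chirp signals in presence of stationary noise," *Statist. Sinica*, vol. 18, 2008.

[4] A. Lahiri, D. Kundu and A. Mitra, "Estimating the parameters of multiple chirp signals," *J. Multivariate Anal.*, vol. 139, 2015.

[5] D. C. Rife and R. R. Boorstyn, "Single tone parameter estimation from discrete-time observations," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[6] M. Wei, J. Li, Y. Wang, H. Chen, L. Gao and H. Liu, "Deterministic DTFT interpolation for joint frequency and chirp-rate estimation: Cell-uniform efficiency and threshold analysis," arXiv:2608.01756, 2026.

[7] J. Ziv and M. Zakai, "Some lower bounds on signal parameter estimation," *IEEE Trans. Inf. Theory*, vol. 15, 1969.

[8] F. Xiao and D. T. M. Slock, "Performance benchmarks for line spectral estimation: Ordered Ziv-Zakai characterization and plug-in amplitude error analysis," arXiv:2604.24007, 2026.

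[9] R. G. McKilliam and I. V. L. Clarkson, "Identifiability and aliasing in polynomial-phase signals," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[10] M. V. Berry and S. Klein, "Integer, fractional and fractal Talbot effects," *J. Modern Opt.*, vol. 43, 1996.

[11] B. Green and T. Tao, "The quantitative behaviour of polynomial orbits on nilmanifolds," *Ann. of Math.*, vol. 175, 2012.

[12] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, 1989.

[13] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[14] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.
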